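# Faster Algorithms and Hardness for Learning Revenue-Maximizing Two-Part Tariffs

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-part tariff charges an entry fee and a price for each unit bought. We study the exact computation of a tariff, or a menu of $L$ tariffs, that maximizes revenue on $N$ sampled valuations over $K$ units. For one tariff, Balcan, Prasad, and Sandholm gave an $O(N^3K^3)$ algorithm, and Balcan, Seiler, and Sharma lowered this to $\tilde O(N^2K)$. We give a deterministic $\tilde O(N^2+NK)$ algorithm. This is nearly linear in the input size when $K\ge N$, and no method that lists the pieces of the revenue function can attain it. For menus of fixed length $L$ we give an $O(N^{2L+1}K^{L+1})$ algorithm, where the earlier method solves up to order $N^{2L}K^{4L}$ linear programs. We then answer an open question of Balcan, Prasad, and Sandholm: optimizing a menu is strongly NP-hard, and W[1]-hard in $L$, even for one buyer with diminishing marginal values.

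## 1 Introduction

Under a *two-part tariff (TPT)*, a customer who takes $q\ge1$ units pays $p_1+qp_2$. Utilities and car-sharing services charge in this way, and they often let the customer choose from a *menu* of such plans. The economic study of TPTs goes back to Lewis [1941] and Oi [1971].

A seller who does not know the distribution of valuations can choose prices that do well on a sample. Balcan, Sandholm, and Vitercik [2018] showed that this generalizes with a sample size only logarithmic in the number of units. Balcan, Prasad, and Sandholm [2020] gave algorithms for the resulting optimization problem. They asked whether their bound for menus can be improved, and whether the problem is NP-hard. We speed up both of their algorithms and prove NP-hardness.

### 1.1 Problem Formulation

The input is a set $S=\{v^1,\dots,v^N\}$ of sampled valuations $v^i:\{1,\dots,K\}\to\mathbb R$, with repetitions allowed and $N\ge2$. We call the $i$th sample *buyer $i$*. A menu $\mathbf p=((p_1^1,p_2^1),\dots,(p_1^L,p_2^L))$ prices $q\ge1$ units at
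$$\pi(q)=\min_r\,(p_1^r+qp_2^r).$$
Set $\pi(0)=v^i(0)=0$. Fees are nonnegative, as in Balcan and Beyhaghi [2024]. Remarks in Section 2 treat fees of either sign.

Buyer $i$ takes the largest $q\in\{0,\dots,K\}$ that maximizes $v^i(q)-\pi(q)$. Since $\pi$ is nondecreasing, ties go to the highest payment. Let $R(\mathbf p)$ be the sum of the $N$ payments, so that empirical revenue is $R(\mathbf p)/N$. The goal is to maximize $R$ exactly. Running times count arithmetic operations and comparisons.

### 1.2 Summary of Contributions

Our main result is an $O(N^2\log^4N+NK\log^3N)$ algorithm for one TPT (Section 2.1). The best previous bound is $O(N^2K+NK\log(NK))$ [Balcan *et al.*, 2024], so the gain is a factor of $\min(N,K)$ up to logarithms. The key fact is that at an optimal tariff, no buyer comes close to purchasing without doing so. This confines the optimum to a small part of the parameter space.

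For menus of fixed length we give an $O(N^{2L+1}K^{L+1})$ algorithm (Section 2.2). It enumerates aggregate demands in place of regions of a hyperplane arrangement. Section 2.3 treats several buyers per sample. There the menu algorithm extends to a shared supply limit, but the single-TPT algorithm needs unlimited supply.

In Section 3 we prove that menu optimization is strongly NP-hard and W[1]-hard in $L$. We also show that improving the exponent in our $N^2$ term would yield subquadratic algorithms for detecting arithmetic progressions.

### 1.3 Additional Related Research

The closest works are those of Balcan, Prasad, and Sandholm [2020] and Balcan, Seiler, and Sharma [2024]. The former optimize one TPT in $O(N^3K^3)$ time. For fixed $L$, they solve a linear program with $O(NK^2)$ constraints in each of $O(N^{2L}K^{4L})$ regions. The latter list the $\rho$ linear pieces of the revenue function. For $L=1$ they need $O(\rho+NK\log(NK))$ time and prove $\rho=O(N^2K)$. For longer menus their bound is quadratic in $\rho$. Balcan and Beyhaghi [2024] note that this does not improve the earlier worst-case bound. Their own algorithm searches a grid of menus and incurs an additive loss.

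Chawla *et al.* [2022] prove strong NP-hardness and give an approximation scheme for pricing ordered items. In our terms, they allow any nondecreasing $\pi$. A TPT menu produces only concave $\pi$, so their hardness theorem does not cover our problem.

## 2 Algorithms for Optimal TPTs and Menus

We treat one TPT first, then menus, and then samples that contain several buyers.

### 2.1 A Faster Algorithm for a Single TPT

Write the tariff as $(y,x)=(p_1,p_2)$, and picture $x$ horizontally and $y$ vertically. Define
$$u_i(x)=\max_{1\le q\le K}\,\big(v^i(q)-qx\big),$$
and let $q_i(x)$ be the largest maximizer. The curve $u_i$ is continuous, piecewise linear and strictly decreasing, with at most $K-1$ *breakpoints*. The step function $q_i$ is nonincreasing and left-continuous, and $u_i(x)-u_i(x')=\int_x^{x'}q_i$. Buyer $i$ purchases exactly when $u_i(x)\ge y$, so
$$R(y,x)=\sum_{i:\,u_i(x)\ge y}\big(y+xq_i(x)\big).$$

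Let $V=\max_{i,q}v^i(q)$. We assume $V>0$, since otherwise every tariff earns zero. On the nonnegative quadrant, $R$ is upper semicontinuous and vanishes outside $[0,V]^2$. It therefore has a maximizer $(y^*,x^*)\in[0,V]^2$, which we fix. Put $\lambda=V/(NK)$.

We first show that there is a gap below the optimum.

**Lemma 1.** *We have $x^*+y^*/K\ge\lambda$. Moreover, if $0\le u_j(x^*)<y^*$, then*
$$y^*-u_j(x^*)\ \ge\ \frac{y^*+x^*q_j(x^*)}{N}.$$

*Proof.* The first claim follows from $V\le R(V,0)\le R(y^*,x^*)\le N(y^*+Kx^*)$.

For the second, lower the entry fee by $g=y^*-u_j(x^*)$. It remains nonnegative. Each of the at most $N-1$ existing customers pays $g$ less. Buyer $j$ now pays $y^*-g+x^*q_j(x^*)$, and any other new customer pays a nonnegative amount. Optimality gives $y^*+x^*q_j(x^*)-Ng\le0$. $\square$

Next we divide $[0,V]$ into intervals so narrow that no curve can cross this gap within one of them. The *cuts* are the following points, whenever they lie in $[0,V]$:

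1. The point $V$, and the endpoints obtained by dividing each of $[0,\lambda],[\lambda,2\lambda],[2\lambda,4\lambda],\dots$ into $2N$ equal parts.
2. The zero of each $u_i$.
3. For each $i$, every breakpoint at which $\lfloor\log_2q_i\rfloor$ changes.
4. Every $N$th entry in the sorted list of all breakpoints, counted with multiplicity.

A *slab* is an interval $[s,t]$ between consecutive distinct cuts. The number of slabs is $O(N\log(NK)+K)$. This is $O(N\log N+K)$, because $N\ln(K/N)\le K$. The interior of a slab contains fewer than $N$ breakpoints, counted with multiplicity.

Call buyer $i$ *active* in $[s,t]$ if $u_i(t)\ge0$. By the second kind of cut, an inactive buyer has $u_i(s)\le0$ and $u_i<0$ on $(s,t]$.

**Lemma 2.** *Let $[s,t]$ be the slab with $s<x^*\le t$, or the first slab if $x^*=0$. The buyers who purchase at $(y^*,x^*)$ are exactly the active buyers with $u_i(s)\ge y^*$.*

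*Proof.* If $x^*=0$, then $y^*>0$ by Lemma 1. No inactive buyer purchases, and the claim follows since $s=x^*$.

Suppose $x^*>s$. Every purchaser is active and has $u_i(s)\ge u_i(x^*)\ge y^*$. Let $j$ be an active buyer who does not purchase, so that $0\le u_j(x^*)<y^*$. Put $q=q_j(x^*)$. By the first kind of cut and Lemma 1,
$$x^*-s\le\frac{\max(s,\lambda)}{2N}\le\frac{x^*+y^*/K}{2N}.$$
By the third kind of cut and left-continuity, $q_j<2q$ throughout $(s,t]$. Using $q\le K$ and Lemma 1 again,
$$u_j(s)-u_j(x^*)<2q(x^*-s)\le\frac{qx^*+y^*}{N}\le y^*-u_j(x^*).$$
Hence $u_j(s)<y^*$. $\square$

So the optimal set of customers is a prefix of the order of the curves at the left end of a slab, however often the curves cross inside it. To optimize over all prefixes together, we use a variant of the convex hull structure of Overmars and van Leeuwen [1981].

**Lemma 3.** *Let $\xi_1<\dots<\xi_m$ have weights $w_1,\dots,w_m$, initially zero. After $O(m\log^2m)$ preprocessing, we can do the following for any interval $I$ of indices:*

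- *add a given number to all $w_b$ with $b\in I$, in $O(\log^3m)$ time;*
- *given $c$, find $b\in I$ maximizing $\xi_b(w_b+c)$, together with $w_b$, in $O(\log^2m)$ time.*

*Proof.* Build a balanced binary tree on the indices. Each node $\nu$ holds a tag $d_\nu$, and $w_b$ is the sum of the tags on the path from the root to leaf $b$. For $b$ below $\nu$, let $w_b^\nu$ be the sum of the tags from $\nu$ to $b$, inclusive. Define
$$F_\nu(c)=\max_{b\text{ below }\nu}\xi_b(w^\nu_b+c).$$
If $\nu$ has children $\ell$ and $r$, then $F_\nu(c)=\max\{F_\ell(c+d_\nu),F_r(c+d_\nu)\}$. Every slope of $F_r$ exceeds every slope of $F_\ell$. Thus $F_r-F_\ell$ is strictly increasing and has a unique zero $\theta_\nu$, which we store.

To evaluate $F_\nu(c)$, replace $c$ by $c+d_\nu$, and descend left if the result is at most $\theta_\nu$ and right otherwise. This finds a maximizing leaf in $O(\log m)$ time.

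To compute $\theta_\nu$ once the data below $\nu$ are correct, simulate the descent for $F_\ell$ at the unknown argument $\theta_\nu$. Each step asks whether $\theta_\nu\le\beta$ for a known $\beta$, which holds exactly when $F_r(\beta)\ge F_\ell(\beta)$. In $O(\log^2m)$ time we obtain a line attaining $F_\ell$ at $\theta_\nu$. We do the same for $F_r$ and intersect the two lines. Preprocessing applies this to all nodes, bottom up.

An interval $I$ is the disjoint union of $O(\log m)$ subtrees, whose roots have $O(\log m)$ proper ancestors in total. An update changes the tags of these roots and recomputes $\theta$ at the ancestors, bottom up. A query evaluates $F$ at each of the roots, with $c$ shifted by the tags above it. $\square$

**Lemma 4.** *Given the pieces of the curves over a slab with an active buyer, we can compute in $O(N\log^3N)$ time a tariff and a lower bound on its revenue. For the slab of Lemma 2, this lower bound equals $R(y^*,x^*)$.*

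*Proof.* Let the slab be $[s,t]$. Put $h_i=u_i(s)$, and number the active buyers so that $h_1\ge\dots\ge h_m>0$. Define
$$Q_k(x)=\sum_{i\le k}q_i(x),\qquad G_k(y,x)=ky+xQ_k(x).$$
Then $G_k\le R$ at every tariff where buyers $1,\dots,k$ all purchase.

*Constructing trapezoids.* For $y\in[0,h_i]$, let
$$x_i(y)=\max\{x\in[s,t]:u_i(x)\ge y\}.$$
These functions are continuous, nonincreasing and piecewise linear, with $O(N)$ segments in total. The lower envelope of $O(N)$ segments can be computed in $O(N\log N)$ time [Hershberger, 1989], and so has $O(N\log N)$ pieces. Compute the envelope $X(y)=\min_{i:\,h_i\ge y}x_i(y)$.

Split $[0,h_1]$ at every $h_i$ and at the ends of the pieces of $X$. Consider a resulting interval $[y^-,y^+]$, and let $k$ be the number of $i$ with $h_i\ge y^+$. On $(y^-,y^+]$ we have $\{i:h_i\ge y\}=\{1,\dots,k\}$, so $X$ agrees there with $X_k=\min_{i\le k}x_i$. By continuity, $X_k$ is affine on $[y^-,y^+]$. Give the label $k$ to the possibly degenerate trapezoid
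$$T=\{(y,x):y^-\le y\le y^+,\ s\le x\le X_k(y)\}.$$
Buyers $1,\dots,k$ purchase everywhere in $T$, so $G_k\le R$ on $T$. We will return the largest value of $G_k$ on any trapezoid labeled $k$, over all $k$, and a point attaining it.

For the slab of Lemma 2, some buyer purchases at the optimum, so $y^*\le h_1$. Take the interval with $y^-<y^*\le y^+$, or the lowest interval if $y^*=0$. By Lemma 2, the purchasers at the optimum are exactly $1,\dots,k$. Hence $(y^*,x^*)\in T$ and $G_k(y^*,x^*)=R(y^*,x^*)$, as required.

*Maximizing over a trapezoid.* Since $G_k$ increases with $y$, it suffices to search the upper boundary of $T$. This consists of at most two segments of the form $y=\beta-\gamma x$, with $x$ in a closed interval $J$. On such a segment,
$$G_k=k\beta+x\big(Q_k(x)-k\gamma\big).$$
Let $\xi_1<\xi_2<\cdots$ be $s$, $t$ and the breakpoints between them. Call the ends of $J$ and the points $\xi_b\in J$ *candidates*. If $a<a'$ are consecutive candidates, then $Q_k$ is constant on $(a,a']$, and $Q_k(a)$ is at least that constant. As $a\ge0$, the maximum over $[a,a']$ is attained at $a$ or $a'$. So only candidates need to be checked.

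Process $k=1,\dots,m$ in order, maintaining $w_b=Q_k(\xi_b)$ by Lemma 3. Adding buyer $k$ takes one update for each value of $q_k$ on $[s,t]$, for at most $3N$ updates in total. For each segment with label $k$, one query with $c=-k\gamma$ handles all $\xi_b\in J$. At an end $x$ of $J$, we read $Q_k(x)$ as $w_b$ for the least $\xi_b\ge x$. The $O(N)$ updates and $O(N\log N)$ queries take $O(N\log^3N)$ time. $\square$

---

**Algorithm 1** Single TPT by slabs

**Input:** Samples $v^1,\dots,v^N$
**Output:** A TPT maximizing empirical revenue

1. Compute the curves $u_i$, their sorted breakpoints, and the cuts.
2. For each slab with an active buyer, from left to right, compute the tariff and lower bound of Lemma 4.
3. Return the tariff with the largest lower bound.

---

**Theorem 1.** *Algorithm 1 is deterministic and returns a TPT of maximum empirical revenue in $O(N^2\log^4N+NK\log^3N)$ time.*

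*Proof.* By Lemma 4, every lower bound is at most the revenue of its tariff, and one of them equals the optimum. So the returned tariff is optimal.

Each $u_i$ is the upper envelope of $K$ lines sorted by slope, and takes $O(K)$ time to compute. Merging the $N$ lists of breakpoints takes $O(NK\log N)$ time. Cuts of the first, third and fourth kinds are then available in sorted order, and we merge them with the $N$ sorted zeros. One advancing pointer per curve supplies its pieces in each slab. Finally, each of the $O(N\log N+K)$ slabs costs $O(N\log^3N)$. $\square$

**Remark.** Constructing the whole arrangement of curves takes $\Omega(N^2K)$ time in the worst case. Take $v^i(q)=Kq-q^2/2+(-1)^qi/(8N)$. At $x=K-q$ every buyer prefers $q$ units, and $u_i(x)=q^2/2+(-1)^qi/(8N)>0$. The order of the curves therefore reverses $K-1$ times. During each reversal only two slopes occur, so no three curves meet in a point. This gives $(K-1)\binom N2$ distinct crossings.

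**Remark.** For nonnegative valuations, Theorem 1 also holds for fees of either sign, with ties going to the highest payment. If some quantity has a negative price, then everyone purchases, and raising $p_1$ until the lowest price is zero increases revenue. So we may assume that the price of $q$ units is $y+x(q-1)$ or $y+x(K-q)$, with $x,y\ge0$. Each case is the problem above with the quantities renamed $0,\dots,K-1$, and nothing is gained by taking $x>V$.

Now every buyer is active. Replace the second kind of cut by the point where $q_i$ drops to zero. Beyond that point $u_i$ is horizontal, so Lemma 2 is immediate for buyer $i$, and $x_i\equiv t$. A curve that is horizontal at height zero contributes no revenue and is discarded. The rest of the proof is unchanged.

### 2.2 A Faster Algorithm for Multiple TPTs

An *option* $o$ is either to buy nothing or a pair $(r,q)$, meaning $q\ge1$ units under tariff $r$. Let $e(r,q)\in\mathbb Z^{2L}$ have entry $1$ in the coordinate of $p_1^r$, entry $q$ in that of $p_2^r$, and zeros elsewhere. Buying nothing has $e=0$. Option $o$ then costs $\langle\mathbf p,e(o)\rangle$, and we write $v^i(o)$ for its value to buyer $i$.

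An *assignment* $\sigma$ gives each buyer an option $\sigma_i$. Its *aggregate demand* and *welfare* are
$$z(\sigma)=\sum_ie(\sigma_i),\qquad W(\sigma)=\sum_iv^i(\sigma_i).$$
A menu $\mathbf p$ *supports* $\sigma$ if each $\sigma_i$ maximizes buyer $i$'s utility. In that case $R(\mathbf p)\ge\langle\mathbf p,z(\sigma)\rangle$, with equality when $\sigma$ records the buyers' actual choices.

The next lemma is a form of the classical fact that equilibrium prices support every efficient allocation; see Gul and Stacchetti [1999]. It lets us keep just one assignment for each aggregate demand.

**Lemma 5.** *If $\mathbf p$ supports $\sigma$, $z(\sigma')=z(\sigma)$, and $W(\sigma')\ge W(\sigma)$, then $\mathbf p$ supports $\sigma'$.*

*Proof.* Total utility is $W-\langle\mathbf p,z\rangle$, so it is at least as large under $\sigma'$ as under $\sigma$. No buyer has higher utility under $\sigma'$. Hence every buyer has the same utility under both. $\square$

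**Theorem 2.** *For fixed $L$, a length-$L$ menu of maximum empirical revenue can be found in $O(N^{2L+1}K^{L+1})$ time. For arbitrary $L$ and rational input, the time is $K^L\binom{N+2L}{2L}$ times a polynomial in $L$ and the input length.*

*Proof.* An aggregate demand specifies, for each tariff $r$, a number $n_r$ of customers and a total quantity between $n_r$ and $Kn_r$. The set $Z$ of aggregate demands therefore satisfies
$$|Z|\le K^L\sum_{n_1+\dots+n_L\le N}\ \prod_{r=1}^L(n_r+1)=K^L\binom{N+2L}{2L}.$$
The last sum is the coefficient of $t^N$ in $(1-t)^{-2L-1}$, which gives the equality.

Let $W_i(z)$ be the greatest welfare of an assignment to the first $i$ buyers with aggregate demand $z$, or $-\infty$ if there is none. Starting from $W_0(0)=0$, compute
$$W_i(z)=\max_o\,\big\{W_{i-1}(z-e(o))+v^i(o)\big\}.$$
This takes $O(NKL|Z|)$ table operations. Backtracking gives, for each $z\in Z$, an assignment $\sigma^z$ of greatest welfare among those with aggregate demand $z$.

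For each $z$, solve the linear program
$$\max\ \langle\mathbf p,z\rangle\quad\text{subject to}\quad\mathbf p\ge0,\quad\mathbf p\text{ supports }\sigma^z.$$
It has $2L$ variables and $O(NKL)$ constraints. If it is feasible, its value is at most $W(\sigma^z)$, since buyers can decline to purchase. Return the solution of greatest value.

The returned menu earns at least the value of its program. Conversely, let $\mathbf p$ be any menu, let $\sigma$ be the buyers' actual choices, and put $z=z(\sigma)$. By Lemma 5, $\mathbf p$ is feasible in the program for $z$, where it has value $R(\mathbf p)$. So the returned menu is optimal.

A linear program in fixed dimension can be solved in time linear in the number of constraints [Megiddo, 1984]. This gives $O(NK|Z|)$ time for fixed $L$. Polynomial-time linear programming gives the general bound. $\square$

**Remark.** For fees of either sign, with ties going to the highest payment, drop the constraint $\mathbf p\ge0$. The proof is the same.

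### 2.3 Generalization to Multiple Buyers

Suppose each sample contains $n$ buyers. With unlimited supply we pool the valuations, and Theorems 1 and 2 hold with $nN$ in place of $N$.

Balcan *et al.* [2020] also impose *feasibility*: each sample may consume at most $K$ units in total. In the menu algorithm, we then skip every $z$ for which $\sigma^z$ is infeasible.

To see that this is safe, let $\mathbf p$ be a feasible menu with actual choices $\sigma$, and put $z=z(\sigma)$. By Lemma 5, $\mathbf p$ supports $\sigma^z$. Since $\sigma$ gives every buyer her largest optimal quantity, $\sigma^z$ is feasible too. The algorithm thus returns a menu and a feasible supported assignment that earn at least as much as any feasible menu. As with any optimization over closed regions, indifferent buyers are assumed to follow the returned assignment.

We do not claim Theorem 1 under the supply limit, because the fee reduction in Lemma 1 can violate feasibility.

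## 3 Hardness

We return to one buyer per sample. Fix a positive integer $H$. Our reductions use two kinds of buyers, each with a parameter $\tau\in\{1,\dots,H\}$.

A *threshold buyer* $(a,\tau)$ has value $\tau$ for $q\ge a$ and zero otherwise. Since $\pi$ is nondecreasing, she pays $\pi(a)\cdot\mathbf 1(\pi(a)\le\tau)$.

An *upgrade buyer* $(a,b,\tau)$, with $a<b$, has value zero for $q<a$, value $H$ for $a\le q<b$, and value $H+\tau$ for $q\ge b$. Put $\Delta=\pi(b)-\pi(a)$. She pays at most
$$\min(\pi(a),2H)+\Delta\cdot\mathbf 1(\Delta\le\tau).\tag{1}$$
Indeed, in the first range she pays zero, and in the second she pays $\pi(a)\le H$. She chooses the third only if $\Delta\le\tau$, and then pays $\pi(b)\le2H$. If $\pi(a)\le H$, she buys at least $a$ units and pays exactly (1).

The next lemma uses a rounded equal-revenue distribution to force a price close to a prescribed set.

**Lemma 6.** *Let $A\subseteq\{1,\dots,H\}$ be nonempty, and let $c\ge0$ and $C\ge\max(1,4cH)$ be integers. There is a multiset $T$ of at most $\lceil C/\min A\rceil$ elements of $A$ such that*
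$$f(t)=t\cdot|\{\tau\in T:\tau\ge t\}|+c\min(t,2H)$$
*has the following properties for $t\ge0$:*

1. *$f(t)\ge C$ if $t\in A$;*
2. *$f(t)\le C+H$ always;*
3. *$f(t)\le C+H-C/(4H)$ if $t$ is at distance at least $1/4$ from $A$.*

*Proof.* Choose $T$ so that, for each $\alpha\in A$, exactly $\lceil C/\alpha\rceil-c$ of its elements are at least $\alpha$. This is possible because these numbers are nonnegative and nonincreasing in $\alpha$.

If $t>\max A$, then $f(t)\le2cH\le C/2$, which satisfies both upper bounds. Otherwise let $\alpha$ be the least element of $A$ with $\alpha\ge t$. Then
$$f(t)=t\lceil C/\alpha\rceil\le C+H-C(\alpha-t)/H.$$
The equality gives the first property, and the inequality gives the other two. $\square$

We use the lemma as follows. Suppose $f_1,\dots,f_m$ come from sets $A_j$ and constants $C_j\ge5mH^2$. If some $t_j$ is at distance at least $1/4$ from $A_j$, then
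$$\sum_jf_j(t_j)\le\sum_jC_j-\frac{mH}{4}.\tag{2}$$

**Theorem 3.** *Deciding whether some length-$L$ menu reaches a given empirical revenue is strongly NP-hard, and W[1]-hard with parameter $L$. This holds for one buyer per sample, nondecreasing valuations, and $K=2L$. There is no fully polynomial-time approximation scheme unless $\mathsf P=\mathsf{NP}$.*

*Proof.* We reduce from Clique, which is NP-hard [Karp, 1972] and W[1]-hard in the clique size [Downey and Fellows, 1995]. Let the graph have vertices $1,\dots,M$ and a nonempty edge set $E$. Adding a universal vertex if necessary, assume that the requested clique size is an even number $K=2L\le M$.

We encode vertices by a Sidon set, in the manner of Erdős and Turán [1941]. Let $g(j)=j+2Mj^2$ and $D=3M^3$, so that $1\le g(j)\le D$. For $j\ne j'$, the difference $g(j')-g(j)$ is nonzero and determines $(j,j')$. Its residue modulo $2M$ determines $j'-j$, and the remaining term then determines $j'+j$.

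Put $B_a=Da(2K+1-a)$ and $H=B_K+D$. Note that $B_a-B_{a-1}=2D(K+1-a)$. For $1\le a\le K$, and for $1\le a<b\le K$, define
$$A_a=\{B_a+g(j):1\le j\le M\},$$
$$A_{ab}=\{B_b-B_a+g(j')-g(j):\{j,j'\}\in E\},$$
using both orientations of each edge. These $m=K+\binom K2$ sets lie in $\{1,\dots,H\}$. Let $C=5mH^2$, and build the sample in two steps.

1. For each $a<b$, apply Lemma 6 to $A_{ab}$ with constants $0$ and $C$, obtaining $T_{ab}$ and $f_{ab}$. Add an upgrade buyer $(a,b,\tau)$ for each $\tau\in T_{ab}$.
2. For each $a$, put $c_a=\sum_{b>a}|T_{ab}|$ and $C_a=C+4Hc_a$. Apply Lemma 6 to $A_a$ with constants $c_a$ and $C_a$, obtaining $T_a$ and $f_a$. Add a threshold buyer $(a,\tau)$ for each $\tau\in T_a$.

The target for $R$ is $R_0=\binom K2C+\sum_aC_a$. The number of buyers, their values, and $R_0$ are all polynomial in $M$. Summing payments and using (1), every menu satisfies
$$R(\mathbf p)\le\sum_af_a(\pi(a))+\sum_{a<b}f_{ab}\big(\pi(b)-\pi(a)\big),\tag{3}$$
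with equality if $\pi(K)\le H$.

Suppose $j_1,\dots,j_K$ form a clique. Set $\pi(0)=0$ and $\pi(a)=B_a+g(j_a)\le H$. The $a$th increment of $\pi$ is within $D$ of $2D(K+1-a)$, so the increments are positive and nonincreasing. For $r=1,\dots,L$, take the line through $(2r-1,\pi(2r-1))$ and $(2r,\pi(2r))$. It has positive slope and lies on or above $\pi$ at $0,\dots,K$, so its intercept is nonnegative. These $L$ lines form a menu with price function $\pi$. Every argument in (3) belongs to its prescribed set, so $R\ge R_0$.

Conversely, suppose a menu has $R>R_0-mH/4$. By (2) and (3), every argument in (3) is at distance less than $1/4$ from its set. Choose $j_a$ with $|\pi(a)-B_a-g(j_a)|<1/4$. For each $a<b$, there is then an oriented edge $(j,j')$ with
$$\big|\,(g(j_b)-g(j_a))-(g(j')-g(j))\,\big|<3/4.$$
Both differences are integers, so they are equal, and $(j_a,j_b)=(j,j')$. Thus $j_1,\dots,j_K$ form a clique.

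This proves both hardness claims. The relative gap $mH/(4R_0)$ is at least inverse polynomial in $M$, so a fully polynomial-time approximation scheme would also decide Clique. $\square$

**Remark.** Theorem 3 holds even with diminishing marginal values. Replace each valuation $v$ by its least concave majorant $\hat v$ on $\{0,\dots,K\}$, whose values have denominators at most $K$. Since $\pi$ is concave, $\hat v-\pi$ is convex along each linear piece of $\hat v$. Its largest maximizer is therefore an endpoint of a piece, where $\hat v=v$. As $v\le\hat v$, that point is also the largest maximizer of $v-\pi$. So no purchase changes.

The same construction relates the $N^2$ term of Theorem 1 to a problem from additive combinatorics.

**Proposition 1.** *Fix $K\ge3$. Deciding whether $X\subseteq\{1,\dots,U\}$ contains a nonconstant $K$-term arithmetic progression reduces in $O(U)$ time to optimizing one TPT on $O(U)$ samples over $K$ units.*

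*Proof.* Assume $U\ge K$ and $X\ne\emptyset$. Let $H=3U$ and $C=5KH^2$. For $q=1,\dots,K$, apply Lemma 6 with $c=0$ to
$$A_q=\{2U+\alpha-q:\alpha\in X\}\subseteq\{U+1,\dots,3U\},$$
and add a threshold buyer $(q,\tau)$ for each element $\tau$ of the resulting multiset. There are $O(K^2U)$ buyers, and $R=\sum_qf_q(p_1+qp_2)$.

If $X$ contains a progression with first term $\alpha$ and difference $d\ge1$, the tariff $(2U+\alpha-d,\ d-1)$ earns at least $KC$.

Conversely, if $R\ge KC$, then (2) gives $a_q\in A_q$ with $|p_1+qp_2-a_q|<1/4$. The second differences of $(a_q)$ are integers of absolute value less than one, so they vanish. Also $a_2\ge a_1$, since $p_2\ge0$. The elements $a_q-2U+q$ of $X$ thus form a progression with positive difference. $\square$

For $0<\delta\le1$, an $O(N^{2-\delta}K^{O(1)})$ algorithm for one TPT would therefore detect progressions of every fixed length in $O(U^{2-\delta})$ time. Dudek *et al.* [2026] conjectured that no such bound holds for any length of at least four. Their conjecture has since been refuted for length four by algebraic methods, although the best known combinatorial algorithm remains essentially quadratic; see the account in [arXiv:2612.35694]. Proposition 1 thus identifies an obstacle, and we do not claim that the $N^2$ term is necessary.

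## 4 Conclusions and Future Research

We showed that one TPT can be optimized exactly in $\tilde O(N^2+NK)$ time, which can be less than the number of pieces of the revenue function. For menus, enumerating aggregate demands reduces the exponent of $K$ to $L+1$. Polynomial dependence on $L$ is impossible unless $\mathsf P=\mathsf{NP}$.

Three questions remain. Does Theorem 1 hold under a shared supply limit? Can the gap argument be extended to give an $\tilde O((N^2+NK)^L)$ algorithm for menus? Can the algebraic methods for arithmetic progressions make single-TPT optimization subquadratic in $N$ for fixed $K$?
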